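# Reaching the Greedy Ratio Online with a Single Set of Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

A continual learner with a kernel representation keeps $b$ prototypes, and needs them to be good whenever it makes a prediction. Schlegel, Pan, Chen and White showed that, when the stream has a finite coverage time, a swap rule eventually keeps half of the optimal value of a monotone submodular criterion. We raise this factor to $1-1/e-o(1)$ as $b$ grows, which is asymptotically optimal for efficient algorithms. The assumptions and the storage are unchanged. The algorithm is deterministic, holds only its $b$ prototypes, replaces at most one per step, and is not told the coverage time. Its guarantee holds at every step after a burn-in period. For fixed accuracy, this period has optimal order, and each observation costs a constant number of evaluations. For criteria with submodularity ratio $\gamma$, the same algorithm approaches the optimal factor $1-e^{-\gamma}$. A second algorithm gives explicit factors above $1/2$ for every budget.

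## 1. Introduction

A kernel representation describes an observation by its similarities to stored prototypes. In continual learning, the prototypes are drawn from a stream that never ends, and are in use while they are being selected. The selection rule should therefore store few points, change them slowly, and never pass through a poor set on the way to a better one.

Schlegel et al. (2017) met these requirements with OnlineGreedy, which adapts an algorithm of Gomes & Krause (2010). It swaps a prototype for the new observation whenever this sufficiently improves a submodular criterion. Their main theorem gives a factor $1/2$, up to additive errors, at all times after a burn-in proportional to the coverage time of the stream. A sharper analysis of this rule cannot gain much. A set with no improving swap may have only $b/(2b-1)$ of the optimal value (Nemhauser et al., 1978).

The factor $1-1/e-\epsilon$ is known under weaker requirements. Streaming algorithms attain it at the end of $O(1/\epsilon)$ passes (Norouzi-Fard et al., 2018; Huang & Kakimura, 2018). Hajiaghayi et al. (2026) extended this to matroids with $3b+1$ stored elements, and showed that the number of passes is optimal. These algorithms know where a pass ends, and guarantee only their final output. One could rerun them in the background with growing guesses of the coverage time, but this takes a second set of stored points and a switch between two unrelated solutions. For a switch made one point at a time, the known general guarantee is half of the value (Ohsaka & Matsuoka, 2022).

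Methods that change their solution slowly do not close the gap either. Non-oblivious local search attains $1-1/e-\epsilon$ at local optima of an auxiliary potential (Filmus & Ward, 2014; Buchbinder & Feldman, 2024). That guarantee does not cover the sets between local optima, and a late observation can set the search moving again. Consistent submodular maximization (Dütting et al., 2024) limits the changes per step, but allows the whole history to be stored and has no burn-in. There, efficient algorithms cannot exceed $2-\sqrt2$ (Fu et al., 2026).

In this work, we show that the requirements met by OnlineGreedy cost nothing in the asymptotic ratio. We first prove that coverage of single prototypes implies coverage of whole near-optimal sets. We then let several greedy runs, started at different times, share one queue of accepted observations. The queue always contains a finished run, which gives the factor $1-e^{-\gamma}-\epsilon$ at all late times (Theorem 1). We complement this with a layered swap rule for small budgets (Theorem 2) and with lower bounds (Proposition 3). To our knowledge, no constant above $1/2$ was previously known under these requirements.

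Several ingredients come from earlier work. Kuhnle (2021) and Dütting et al. (2024) output the most recently accepted points. Staggered restarts are used for sliding windows (Epasto et al., 2017). Liu et al. (2021) add one point to several partial solutions according to its total gain. Our potential is a pessimistic estimator in the manner of Young (1995), and is related to multiplicative weights for several submodular objectives (Udwani, 2018).

## 2. Selecting prototypes from a stream

Observations $\mathbf x_1,\mathbf x_2,\ldots$ arrive from a possibly uncountable space $\mathcal X$. After step $t$, the learner holds a set $S_t$ of at most $b$ of them and has discarded all others. The criterion $g$ is defined on finite subsets of $\mathcal X$, with $g(\emptyset)\ge0$. The standard example is $g(S)=\log\det(\mathbf I+\mathbf K_S)$, where $\mathbf K_S$ is the kernel matrix of $S$.

We write $A+\mathbf x$ for $A\cup\{\mathbf x\}$, and set $g(\mathbf x\mid A)=g(A+\mathbf x)-g(A)$ and $(y)_+=\max\{y,0\}$. Let $S^*=\{\mathbf z_1^*,\ldots,\mathbf z_b^*\}$ maximize $g$ over sets of size at most $b$, with $g(S^*)$ finite. We use the three assumptions of Schlegel et al. (2017), relaxing the first as in Das & Kempe (2011).

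**Assumption 1** (Submodularity ratio). *The function $g$ is monotone and, for a known $\gamma\in(0,1]$ and all finite $A,O\subset\mathcal X$,*
$$\sum_{\mathbf x\in O}g(\mathbf x\mid A)\ge\gamma\big(g(A\cup O)-g(A)\big).$$

The case $\gamma=1$ is submodularity.

**Assumption 2** (Approximation error). *The learner can evaluate a function $\hat g$ with $|\hat g(S)-g(S)|\le\epsilon_f$ whenever $|S|\le b$.*

**Assumption 3** (Coverage time). *There are $\rho\in\mathbb N$, $\epsilon_r\ge0$ and $\delta<1$ with the following property. Fix any history of the stream and any $S$ with $|S|\le b$. With conditional probability at least $1-\delta$, the next $\rho$ observations contain, for each $\mathbf z^*\in S^*$, some $\mathbf x$ with*
$$|g(S+\mathbf x)-g(S+\mathbf z^*)|\le\epsilon_r.$$

The observation $\mathbf x$ may depend on $S$. The learner knows none of $\rho,\delta,\epsilon_r,\epsilon_f$ or $g(S^*)$. It has a fixed threshold parameter $\epsilon_t>0$. We define
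$$\Gamma=g(S^*)-b\left(\epsilon_r+\frac{2\epsilon_f}{\gamma}+\epsilon_t\right),\qquad T(M,\beta)=\rho\left\lceil\frac{2M+8\ln(1/\beta)}{1-\delta}\right\rceil .$$

In this notation, Theorem 1 of Schlegel et al. (2017) states that, for $\gamma=1$ and with probability $1-\delta$, OnlineGreedy has
$$g(S_t)\ge\tfrac12\Gamma\qquad\text{for all }t>\rho\,g(S^*)/\epsilon_t. \tag{1}$$
Their Theorem 4 treats $\gamma<1$ under an additional assumption on the stream. It also states the factor $1/2$, although its displayed inequalities give $\gamma^2/(1+\gamma^2)$.

## 3. Online maximization with staggered greedy runs

In this section, we introduce StaggeredGreedy and prove the main theorem. Suppose a greedy run aims at a target $U\le g(S^*)$. On average, an optimal prototype closes at least a fraction $\gamma/b$ of the remaining gap. This is true whatever the run has selected so far, and so one sequence of observations can serve several runs at once. We start runs at regular intervals with slowly increasing targets, and accept an observation only if it keeps all runs close to schedule.

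Fix an integer $L>6/\gamma$, suppose that $b\ge2L^3\ln L$, and set
$$\eta=\frac1L,\quad m=\left\lfloor\frac b{L+1}\right\rfloor,\quad p=2L\ln L,\quad \mu=\frac{\gamma p}{b(1+\eta)^3},\quad q=1+\mu .$$

The algorithm has a clock $n$, which measures progress rather than time. Run $j\ge0$ is *live* while $jm\le n<(j+L)m$, and is *retired* afterwards. Each run has:

- a target $U_j=(j+1)m\epsilon_t$;
- the set $A_j$ of observations accepted while it is live;
- a score $a_j$, initially $\max\{0,\hat g(\emptyset)\}$.

The potential and its cap are
$$\Phi(\mathbf a)=\sum_{j\text{ live}}q^{\,n-jm}\left(1-\frac{a_j}{U_j}\right)_+^{p},\qquad C_n=\frac1q\left(L^2-\frac{(n\bmod m)+1}{m}\right).$$
We call the $j$th summand the *weight* of run $j$. It is large when the run is behind schedule.

**Algorithm 1** StaggeredGreedy

1. Start with $n=0$ and an empty queue. While $\Phi(\mathbf a)\le C_n$, increase $n$ by one.
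2. For each observation $\mathbf x_t$:
   - Compute $a_j'=\max\{a_j,\hat g(A_j+\mathbf x_t)\}$ for every live run $j$.
   - If $\Phi(\mathbf a')>C_n$, reject $\mathbf x_t$.
   - Otherwise, accept $\mathbf x_t$. Append it to the queue, dropping the oldest entry if there are more than $b$, and set $\mathbf a\leftarrow\mathbf a'$. Then, while $\Phi(\mathbf a)\le C_n$, increase $n$ by one.
   - Let $S_t$ be the set of points in the queue.

Every acceptance advances the clock. Hence each live $A_j$ is a suffix of the queue with fewer than $Lm\le b$ entries. The algorithm stores the queue and $O(L)$ numbers. It evaluates $\hat g$ at most $L$ times per observation, compared with $b$ times for OnlineGreedy.

Call an interval of time *rich* if its observations include a set $O$ with $|O|\le b$ and $g(O)\ge g(S^*)-b\epsilon_r$. The guarantee depends on the stream only through its rich intervals. The supporting lemmas are proved in Appendices A and B.

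**Theorem 1.** *Suppose Assumptions 1–2 hold, $L>6/\gamma$ is an integer and $b\ge2L^3\ln L$. Let*
$$N=\left\lceil\frac{4L\ln^2\!L\;g(S^*)}{b\,\epsilon_t}\right\rceil\ \text{ if }\gamma=1,\qquad N=\left\lceil\frac{g(S^*)}{\epsilon_t}\right\rceil\ \text{ otherwise.}$$
*Whenever the first $t$ steps contain $N$ disjoint rich intervals, StaggeredGreedy satisfies*
$$g(S_t)\ge\left(1-e^{-\gamma+6/L}\right)\Gamma-2\epsilon_f. \tag{2}$$
*Under Assumption 3, for every $\beta\in(0,1)$, with probability at least $1-\beta$ the bound (2) holds simultaneously for all $t\ge T(bN,\beta)$.*

**Proof:** The second claim follows from the first by Lemma 5. For the first, let $\alpha=1-e^{-\gamma+6/L}\in(0,1)$. We may assume $\Gamma>\epsilon_f$, since otherwise (2) follows from $g\ge0$. Put
$$W=\Gamma+b\epsilon_t-\epsilon_f,\qquad h=m\epsilon_t/W,\qquad\kappa=\lfloor1/h\rfloor .$$
Then $b\epsilon_t<W\le g(S^*)$, so $\kappa\ge L$. Also $U_k\le W$ for every $k<\kappa$. Consider the clock $n$ after step $t$.

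**Case 1:** $n\ge\kappa m$. We have $U_{\kappa-L}>W-Lm\epsilon_t\ge\Gamma-\epsilon_f$. By Lemma 6,
$$g(S_t)\ge\alpha U_{\kappa-L}-\epsilon_f\ge\alpha\Gamma-2\epsilon_f .$$

**Case 2:** $n<\kappa m$. We show that any family of disjoint rich intervals in the first $t$ steps has fewer than $N$ members. Each member advances the clock: either $\lfloor n/m\rfloor$ changes during it, or Lemma 8 applies. So there are fewer than $\kappa m\le g(S^*)/\epsilon_t$ members. This settles $\gamma<1$.

Now let $\gamma=1$. At most $\kappa$ members change $\lfloor n/m\rfloor$. For each $k<\kappa$, Lemma 8 shows that at most
$$\frac{mp}{b\,(1+\eta-U_k/W)}$$
members have $\lfloor n/m\rfloor=k$ throughout. Since $1-U_k/W\ge(\kappa-1-k)h$, the size of the family is at most
$$\begin{aligned}
\kappa+\frac{mp}b\sum_{i=0}^{\kappa-1}\frac1{\eta+ih}
&\le\frac1h+\frac{mp}b\left(L+\frac{\ln(L+1)}h\right)\\
&\le\frac W{b\epsilon_t}\left(\frac bm+p+p\ln(L+1)\right).
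\end{aligned}$$
The first step compares the sum with an integral. The second uses $Lm\le b$ and $W\ge b\epsilon_t$. As $L\ge7$, we have $b/m\le7L/6$ by (5) in Appendix B, and also $\ln(L+1)\le1.1\ln L$ and $\ln L\ge1.9$. The last bracket is therefore less than $4L\ln^2L$. ■

For $\gamma=1$ and $L=\lceil6/\epsilon\rceil$, with $0<\epsilon<1$, the theorem replaces $1/2$ in (1) by at least $1-1/e-\epsilon$. For fixed $\delta$ and $\beta$, the burn-in is larger than that of (1) by a factor $O(L\ln^2L)$, which does not depend on $b$ or $\rho$. The failure probability can be made arbitrarily small, however large $\delta<1$ is. Taking $L$ as large as permitted gives the factor $1-e^{-\gamma}-O((\ln b/b)^{1/3})$.

The burn-in is shorter when rich intervals are frequent. For example, every pass over a fixed dataset is rich, in any order. With $\gamma=1$ and $\epsilon_t$ of order $g(S^*)/(bL)$, the guarantee then holds after $O(L^2\ln^2L)$ passes, independently of $b$.

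## 4. Layered swaps for every budget

Theorem 1 is an asymptotic result: its factor exceeds $1/2$ only once $b$ is about $48{,}000$. In this section, we give a rule for $\gamma=1$ that applies to every budget and has a smaller loss in $b$. The price is a longer burn-in.

Split the $b$ slots into $\ell\le b$ layers, of sizes $b_j\in\{\lfloor b/\ell\rfloor,\lceil b/\ell\rceil\}$. Let $P_j$ be the list of entries in the first $j$ layers. The value of a list is that of its set of points, so repeats do not affect monotonicity or submodularity. Put $v_0=0$ and $v_j=\hat g(P_j)$ for $j\ge1$. Define
$$\theta_j=\frac{b_j}{b+b_j-1},\qquad\lambda_1=\theta_1,\qquad\lambda_j=\frac{b_j\theta_j}{b_j+1}\quad(j\ge2),$$
$$c_j=1-\prod_{i=1}^{j}(1-\lambda_i),\qquad V=\min_{1\le j\le\ell}\frac{v_j}{c_j}.$$
The number $V$ certifies the current set, because $g(P_\ell)\ge c_\ell V-\epsilon_f$. The algorithm may decrease $g$, but it never decreases $V$.

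A *swap at level $j$* with $\mathbf x$ proceeds as follows. First, $\mathbf x$ replaces the entry of layer $j$ that makes the new $v_j$ largest, and the displaced entry moves to the next layer. Then each layer $i>j$ in turn has one entry too many, and passes on the entry whose removal makes the new $v_i$ largest. The entry that leaves layer $\ell$ is discarded. At most one prototype is replaced overall.

**Algorithm 2** LayeredGreedy

1. Fill the layers with the first $b$ observations.
2. For each later $\mathbf x_t$, look for a level $j$ whose swap raises $v_j$ by at least $\epsilon_t$ and does not lower $V$. If there is one, perform the first such swap. Let $S_t$ be the set of points in $P_\ell$.

**Theorem 2.** *Suppose Assumptions 1–3 hold with $\gamma=1$, and let $1\le\ell\le b$. Put $K=g(S^*)/(b\epsilon_t)$ and $M=1+\lfloor(b+1)K((\ell+3)K)^{\ell-1}\rfloor$. With probability at least $1-\beta$, for all $t\ge b+T(M,\beta)$, LayeredGreedy satisfies*
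$$g(S_t)\ge c_\ell\,\Gamma-9\ell\epsilon_f,\qquad\text{where}\quad c_\ell\ge1-e^{-1+1/\ell+\ell/b}.$$

**Proof:** Since $\lambda_j\ge(b_j-1)/(b+b/\ell)$, we have $\sum_j\lambda_j\ge1-1/\ell-\ell/b$. This gives the bound on $c_\ell$. Also, $b\le\ell(b_j+1)$ implies $b+b_j-1\le2\ell b_j$, so $\lambda_j\ge1/(4\ell)$. We may assume $\Gamma>0$. Because $V$ never decreases, it suffices to show that it reaches $\Gamma-8\ell\epsilon_f$ in the stated time.

We use one consequence of submodularity. If a list $R$ has $r$ entries outside a sublist $P$, then the losses from removing these entries singly sum to at most $g(R)-g(P)$. So one of them, $\mathbf z$, has
$$g(R-\mathbf z)\ge\frac{(r-1)g(R)+g(P)}r. \tag{3}$$
Consider a swap at a level below $i$, and mark new values with primes. Applying (3) with $R=P_i+\mathbf x$ and $P=P'_{i-1}$ gives
$$v_i'\ge\frac{b_i\,g(P_i)+g(P_{i-1}')}{b_i+1}-\epsilon_f\ge\frac{b_iv_i+v_{i-1}'}{b_i+1}-2\epsilon_f. \tag{4}$$

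**Step 1: a swap is available while $V<\Gamma-8\ell\epsilon_f$.** Call level $j$ *deficient* if $v_j\le\theta_j\Gamma+(1-\theta_j)v_{j-1}$. A level that is not deficient has
$$v_j>\theta_j\Gamma+(1-\theta_j)c_{j-1}V\ge\lambda_j\Gamma+(1-\lambda_j)c_{j-1}V>c_jV,$$
because $\Gamma>\max\{V,0\}$ and $c_j=\lambda_j+(1-\lambda_j)c_{j-1}$. By the definition of $V$, some level is therefore deficient. Let $j$ be the highest one.

By (3), removing some entry of layer $j$ from $P_j$ leaves a list $Q$ with
$$g(Q)\ge\frac{(b_j-1)v_j+v_{j-1}}{b_j}-\epsilon_f .$$
Some $\mathbf z^*\in S^*$ has $g(Q+\mathbf z^*)\ge g(S^*)/b+(1-1/b)g(Q)$. By Assumption 3, with probability at least $1-\delta$ the next $\rho$ steps bring an $\mathbf x$ with $g(Q+\mathbf x)\ge g(Q+\mathbf z^*)-\epsilon_r$. Suppose no swap occurs before $\mathbf x$ arrives. Then its swap at level $j$ gives
$$v_j'\ge\frac\Gamma b+\left(1-\frac1b\right)\frac{(b_j-1)v_j+v_{j-1}}{b_j}+\epsilon_t\ge v_j+\epsilon_t,$$
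where the last inequality is a rearrangement of deficiency.

Thus $v_i'\ge c_iV$ for $i\le j$. The levels $i>j$ are not deficient, so (4) and induction on $i$ give
$$v_i'\ge\lambda_i\Gamma+(1-\lambda_i)c_{i-1}V-2\epsilon_f\ge c_iV,$$
using $\lambda_i(\Gamma-V)\ge2\epsilon_f$. The swap does not lower $V$. Hence some swap occurs within $\rho$ steps, with probability at least $1-\delta$.

**Step 2: there are fewer than $M$ swaps in total.** Since $\Gamma>0$, we have $K>1$ and $2\epsilon_f\le g(S^*)/b$. So each $v_i$ stays in an interval of length $(b+1)K\epsilon_t$. Swaps at higher levels leave $v_i$ unchanged. By the first inequality in (4), a swap at a lower level decreases $v_i$ by at most
$$\frac{g(S^*)}{b_i+1}+2\epsilon_f\le(\ell+1)K\epsilon_t .$$
If $M_i$ counts the swaps at levels up to $i$, with $M_0=0$, then
$$M_i-M_{i-1}\le(b+1)K+(\ell+1)KM_{i-1}.$$
Induction gives $M_\ell\le(b+1)K((\ell+3)K)^{\ell-1}<M$.

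Finally, cut the time after step $b$ into windows of length $\rho$. Call a window successful if it contains a swap or begins with $V\ge\Gamma-8\ell\epsilon_f$. By Step 1 and Lemma 4, with probability at least $1-\beta$ there are $M$ successes by time $b+T(M,\beta)$. By Step 2, they cannot all contain a swap. ■

One layer gives the classical factor $b/(2b-1)$. Among the budgets used by Schlegel et al. (2017), $b=80$ with two layers gives $c_\ell>0.55$, and $b=500$ with four layers gives $c_\ell>0.58$. Choosing $\ell=\lceil\sqrt b\,\rceil$ gives $1-1/e-O(1/\sqrt b)$.

## 5. Limits on the ratio and the burn-in

We now show that, for fixed accuracy, Theorem 1 leaves little room for improvement. We use the following result of Harshaw et al. (2019, Section 4), due to Nemhauser & Wolsey (1978) for $\gamma=1$. Fix $\gamma\in(0,1]$, and consider maximizing a nonnegative monotone function with submodularity ratio $\gamma$ under a cardinality constraint. No algorithm with polynomially many value queries has an approximation ratio that exceeds $1-e^{-\gamma}$ by a constant.

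**Proposition 3.** *The following hold even when $\epsilon_r=\epsilon_f=\delta=0$.*

*(a) Fix $\gamma$ and $0<\xi<e^{-\gamma}$. No algorithm guarantees $g(S_t)\ge(1-e^{-\gamma}+\xi)\Gamma$ with probability $1-\xi/4$, for all large $b$, after a number of steps and evaluations polynomial in $\rho$, $b$ and $g(S^*)/\epsilon_t$.*

*(b) For all $b$ and $\rho\ge2$, there is a submodular instance on which $g(S_t)\ge c\,g(S^*)$ requires $t\ge cb\rho$, for every algorithm.*

**Proof:** (a) Given an offline instance, cycle through its ground set. Assumption 3 holds with $\rho$ equal to the size of that set. Let $v$ be the largest value of a singleton. Assumption 1 gives $v\le g(S^*)\le bv/\gamma$, so we may assume $v>0$. With $\epsilon_t=\xi v/(4b)$, we have $\Gamma\ge(1-\xi/4)g(S^*)$ and $g(S^*)/\epsilon_t\le4b^2/(\gamma\xi)$. The algorithm would thus reach expected ratio $1-e^{-\gamma}+\xi/2$ with polynomially many queries. Bounded budgets can be solved by enumeration, so this contradicts the cited result.

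(b) Let $\mathcal X=[0,1]$ and $g(S)=|S\setminus\{0\}|$. Draw $\mathbf x_t$ independently and uniformly from $(0,1]$ when $\rho$ divides $t$, and let $\mathbf x_t=0$ otherwise. For any fixed $S$, the next $\rho$ steps almost surely contain a point of gain one and a point of gain zero. So Assumption 3 holds. However, $g(S^*)=b$ and $g(S_t)\le t/\rho$. ■

For $\gamma=1$, fixed $L,\delta,\beta$, and $\epsilon_t$ of order $g(S^*)/(bL)$, the burn-in of Theorem 1 is $O(b\rho)$. This matches part (b).

## 6. Conclusion

We showed that a learner with an unknown coverage time can keep asymptotically the same ratio as offline greedy selection, at every step after a burn-in. It needs only one set of $b$ prototypes and one replacement per step. The result extends to approximately submodular criteria with no further assumption on the stream.

The contribution is theoretical, and we have not evaluated the algorithms empirically. Two questions remain open. The first is whether $1-1/e$ can be maintained at every fixed budget. The second is whether the $O(\epsilon^{-2}\log^2(1/\epsilon))$ passes that StaggeredGreedy takes on a fixed dataset can be reduced to the $O(1/\epsilon)$ that suffice when only the final output matters.

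## A. Coverage time for whole sets

Assumption 3 supplies an observation that is useful for one given set, whereas StaggeredGreedy needs one that is useful for several. We bridge this gap by applying the assumption to sets that the algorithm never holds.

**Lemma 4.** *Cut time into windows of length $\rho$. Suppose that each window is successful with probability at least $1-\delta$, conditionally on the past. Then, with probability at least $1-\beta$, there are at least $M$ successes within $T(M,\beta)$ steps.*

**Proof:** The number of successes stochastically dominates a binomial variable with mean $\nu\ge2M+8\ln(1/\beta)$. By the Chernoff bound, this variable is below $\nu/2$ with probability at most $e^{-\nu/8}\le\beta$. ■

**Lemma 5.** *Under Assumption 3, with probability at least $1-\beta$, the first $T(bN,\beta)$ steps contain $N$ disjoint rich intervals.*

**Proof:** We replace the optimal prototypes by observations, one at a time. Suppose $\mathbf y_1,\ldots,\mathbf y_{i-1}$ have been chosen, and let
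$$Q=\{\mathbf y_1,\ldots,\mathbf y_{i-1},\mathbf z_{i+1}^*,\ldots,\mathbf z_b^*\}.$$
Call the next window successful if it contains an $\mathbf x$ with $g(Q+\mathbf x)\ge g(Q+\mathbf z_i^*)-\epsilon_r$. In that case, let $\mathbf y_i$ be the first such $\mathbf x$. Otherwise, keep the same $Q$ for the following window. The set $Q$ is determined by the past, so each window succeeds with conditional probability at least $1-\delta$.

After $b$ successes, telescoping gives $g(\{\mathbf y_1,\ldots,\mathbf y_b\})\ge g(S^*)-b\epsilon_r$. The windows used therefore form a rich interval. We then start again from $S^*$. Lemma 4 with $M=bN$ completes the proof. ■

## B. Analysis of the potential

Throughout this section, the hypotheses of Theorem 1 hold and $\alpha=1-e^{-\gamma+6/L}$. The parameters satisfy
$$Lp\le\eta b,\qquad\mu\le\eta^2,\qquad Lm\ge(1-\eta)b,\qquad\mu m\ge6\eta. \tag{5}$$
The first two follow from $b\ge L^2p$. The third follows from $m\ge(b-L)/(L+1)$ and $L\le\eta^2b$. For the fourth, since $\eta\le1/7$,
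$$\mu m\ge2\gamma\ln L\cdot\frac{1-\eta}{(1+\eta)^3}\ge\gamma\ge6\eta .$$

By monotonicity and Assumption 2, every run always has
$$a_j\ge0,\qquad|a_j-g(A_j)|\le\epsilon_f. \tag{6}$$
Let $\Phi_0=(L^2-1)/q$, so that $\Phi_0\le C_n\le\Phi_0+1$ for every $n$.

The first lemma holds for every stream. It shows that the clock certifies the value of the queue.

**Lemma 6.** *The loops of Algorithm 1 terminate, and the following hold.*

*(a) Between observations, $\Phi(\mathbf a)>\Phi_0$.*

*(b) A rejected observation has $\Phi(\mathbf a)-\Phi(\mathbf a')<(1+\eta)\mu\Phi_0$.*

*(c) If $k\ge L$ and $n\ge km$ after step $t$, then $g(S_t)\ge\alpha U_{k-L}-\epsilon_f$.*

**Proof:** We first show that, at all times,
$$\Phi(\mathbf a)\le L^2-\frac{n\bmod m}m=qC_n+\frac1m. \tag{7}$$
Initially $\Phi\le1$, and raising scores cannot raise $\Phi$. The clock moves from $n$ to $n+1$ only when $\Phi\le C_n$. The move multiplies the existing weights by $q$, so their sum becomes at most $qC_n$. If $m$ does not divide $n+1$, this is (7) at $n+1$. Otherwise the sum is at most $L^2-1$, and the new run adds weight at most one. This proves (7).

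In particular, run $j$ retires with $q^{Lm}(1-a_j/U_j)_+^p\le L^2$. By (5), $\ln q\ge\mu/(1+\eta)$, and so
$$\frac{Lm\ln q}p\ge\frac{\gamma(1-\eta)}{(1+\eta)^4}\ge\gamma-5\eta .$$
Since $\ln(L^2)/p=\eta$, we obtain $1-a_j/U_j\le e^{-\gamma+6\eta}$. Thus every retired run has
$$a_j\ge\alpha U_j. \tag{8}$$
An infinite loop would retire runs with a fixed initial score and unbounded targets, contradicting (8). So each loop ends, and it ends with $\Phi>C_n\ge\Phi_0$. This is (a).

For (b), rejection means $\Phi(\mathbf a')>C_n$. By (7) and (5),
$$\Phi(\mathbf a)-\Phi(\mathbf a')<\mu C_n+\frac1m\le\mu\left(\Phi_0+1+\frac L6\right).$$
The claim follows because $\eta\Phi_0\ge(L-1)/2\ge1+L/6$.

For (c), let $j=\lfloor n/m\rfloor-L\ge k-L$ be the most recently retired run. Since it started, at most $n-jm<(L+1)m\le b$ observations have been accepted. Hence $A_j\subseteq S_t$. Monotonicity, (6) and (8) give $g(S_t)\ge\alpha U_j-\epsilon_f\ge\alpha U_{k-L}-\epsilon_f$. ■

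Next we show that, if a set of observations helps each run on average, then one of its members lowers the whole potential. No bound on individual gains is needed.

**Lemma 7.** *Let $w_j$ be at most $L$ positive weights with sum $w>0$, and let $|O|\le b$. Suppose that numbers $y_j(\mathbf x)\ge0$ satisfy $\sum_{\mathbf x\in O}y_j(\mathbf x)\ge\sigma>0$ for every $j$. Then*
$$D:=\max_{\mathbf x\in O}\sum_jw_j\Big(1-(1-y_j(\mathbf x))_+^p\Big)\ge\frac{p\sigma w}{b+Lp\sigma}.$$

**Proof:** Fix $j$ and $\mathbf x$, and write $y=y_j(\mathbf x)$ and $r=1-(1-y)_+^p$. Since $1-r\le e^{-py}\le1/(1+py)$, we have $r\ge py(1-r)$. Together with $0\le w_jr\le D$, this gives $w_jr\ge py\,(w_j-D)_+$. Summing over $j$ and $\mathbf x$,
$$bD\ge p\sigma\sum_j(w_j-D)_+\ge p\sigma(w-LD).$$
Rearranging proves the claim. ■

Finally, a rich interval forces the clock forward as long as the targets are attainable. Recall that
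$$W=g(S^*)-b\epsilon_r-2b\epsilon_f/\gamma-\epsilon_f .$$

**Lemma 8.** *Suppose that $\lfloor n/m\rfloor=k$ both before and after a rich interval is processed, and that $u=U_k/W\in(0,1]$. Let $s$ be the advance of the clock during the interval. Then $s\ge1$. If $\gamma=1$, then also $s\ge(1+\eta-u)\,b/p$.*

**Proof:** The live runs do not change during the interval. Let $A_j$, $a_j$ and $w_j$ be their sets, scores and weights at its end. Let $O$ be a set that makes the interval rich. For each live run with $w_j>0$, define
$$d_j(\mathbf x)=\big(g(\mathbf x\mid A_j)-2\epsilon_f\big)_+,\qquad y_j(\mathbf x)=\frac{d_j(\mathbf x)}{U_j-a_j}.$$
By Assumption 1 and (6),
$$\sum_{\mathbf x\in O}d_j(\mathbf x)\ge\gamma\big(g(O)-g(A_j)\big)-2b\epsilon_f\ge\gamma(W-a_j).$$
Since $0\le a_j<U_j\le U_k\le W$, it follows that $\sum_{\mathbf x\in O}y_j(\mathbf x)\ge\gamma W/U_j\ge\gamma/u$. By Lemma 7, Lemma 6(a) and (5), some $\mathbf x\in O$ has
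$$D=\sum_jw_j\Big(1-(1-y_j(\mathbf x))_+^p\Big)\ge\frac{\gamma p\,\Phi_0}{b(u+\eta)}=\frac{(1+\eta)^3\mu\Phi_0}{u+\eta}. \tag{9}$$

Some $d_j(\mathbf x)$ is positive, so $\mathbf x\notin A_j$. Therefore $\mathbf x$ was rejected when it arrived in the interval. Mark the state at that moment with tildes, so that $\tilde A_j\subseteq A_j$ and $\tilde a_j\le a_j$.

Suppose that $s=0$ or $\gamma=1$. Then $g(\mathbf x\mid\tilde A_j)\ge g(\mathbf x\mid A_j)$. In the first case this is because nothing was accepted, and in the second it is submodularity. By (6) and Assumption 2, the tentative scores computed for $\mathbf x$ satisfied $\tilde a_j'-\tilde a_j\ge d_j(\mathbf x)$.

The function $\psi_j(a)=(1-a/U_j)_+^p$ is convex and nonincreasing, so
$$\begin{aligned}
\psi_j(\tilde a_j)-\psi_j(\tilde a_j')&\ge\psi_j(a_j)-\psi_j\big(a_j+d_j(\mathbf x)\big)\\
&=\psi_j(a_j)\Big(1-(1-y_j(\mathbf x))_+^p\Big).
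\end{aligned}$$
The clock at that moment was at most $s$ below its final value, and runs with $w_j=0$ contribute a nonnegative decrease. Hence $\mathbf x$ would have lowered the potential by at least $q^{-s}D$. Comparing Lemma 6(b) with (9),
$$q^s>\frac{(1+\eta)^2}{u+\eta}>1 .$$
This rules out $s=0$, for every $\gamma$.

For $\gamma=1$, take logarithms and use $\ln z\ge1-1/z$:
$$s\mu\ge\ln(1+\eta)+\ln\frac{1+\eta}{u+\eta}\ge\frac{1+\eta-u}{1+\eta}.$$
Since $(1+\eta)\mu\le p/b$, we conclude that $s\ge(1+\eta-u)\,b/p$. ■
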